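# Lipschitz Estimators and Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector $\xi\in\mathbf R^n$ is observed in Gaussian white noise and estimated by an arbitrary Lipschitz function of the data. We construct a normal pivot for the loss of the estimator by rerunning it on randomly perturbed data. This gives confidence balls, centered at the estimator, whose squared radius is within $O_p(n^{-1/2})$ of its risk when that risk is bounded. Their coverage is asymptotically at least nominal, uniformly over all signals and all estimators with a given Lipschitz constant. It is asymptotically exact unless a variance degenerates. The construction works for all Lipschitz estimators if and only if the perturbation size is large compared with $n^{-1/2}$ and small compared with $n^{-1/4}$. In particular, Stein's unbiased risk estimator, which corresponds to size zero, can fail. We also prove that the modulation estimator of Beran and Dümbgen is 2-Lipschitz for every closed convex class of modulators. Confidence sets centered at it therefore need no entropy condition.

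*AMS 2020 subject classifications.* Primary 62G15; secondary 62H12, 60F05.

*Key words and phrases.* Convex regularization, coverage probability, degrees of freedom, loss estimation, modulation, Stein's method, Stein's unbiased estimator of risk.

## 1 Introduction

Suppose that we observe $X=\xi+Z$, where $\xi\in\mathbf R^n$ is unknown and $Z\sim\mathcal N(0,I)$. An unknown noise variance is treated at the end of Section 3. Products of vectors are taken componentwise, and $\mathrm{ave}(x):=n^{-1}\sum_i x_i$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix. An estimator $h(X)$ has loss and risk

$$L:=\mathrm{ave}[(h(X)-\xi)^2],\qquad \rho:=\mathbb E\,L .$$

An upper confidence bound for $L$ is the same thing as a confidence ball for $\xi$ with center $h(X)$.

Stein (1981) proposed to obtain such bounds from his unbiased risk estimator

$$\widehat R_0:=\mathrm{ave}[(X-h(X))^2]+2n^{-1}\,\mathrm{tr}\,\nabla h(X)-1, \tag{1.1}$$

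by treating $n^{1/2}(L-\widehat R_0)$ as approximately normal. Beran and Dümbgen (1998) justified a version of this proposal for modulation estimators $\widehat fX$, where $\widehat f$ minimizes estimated risk over a convex class $\mathcal F\subset[0,1]^n$. They require the entropy integral of $\mathcal F$ to stay bounded. Then $\widehat f$ can be replaced by a nonrandom modulator, and the error becomes a sum of independent terms.

Such a reduction is not available for large classes $\mathcal F$, for penalized least squares with a general design, or for a denoiser given only as a computer program. For such estimators the variance of $L-\widehat R_0$ is known (Bellec and Zhang 2021), but a variance yields only conservative bounds. The question addressed here is how far Stein's proposal can be carried without any structural assumption on the estimator.

We show that Lipschitz continuity is enough, provided that the derivative in (1.1) is replaced by random difference quotients with a step $a$ satisfying

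$$n^{-1/2}\ \ll\ a\ \ll\ n^{-1/4}. \tag{1.2}$$

The lower restriction is not numerical. Even with exact derivatives, a nominal 95% ball around a convex penalized least squares estimator can have limiting coverage close to 90%.

Section 2 defines the pivot and gives a Berry–Esseen bound that holds for every Lipschitz estimator and every signal. It also shows that modulation estimators are Lipschitz, however large the convex class may be. Section 3 derives confidence sets, including simultaneous ones that permit an arbitrary data-driven choice among polynomially many estimators. Section 4 shows that both sides of (1.2) are necessary. Proofs are in Section 5.

## 2 Lipschitz estimators

For $K\ge1$ let $\mathcal H_K$ be the set of maps $h:\mathbf R^n\to\mathbf R^n$ with $|h(x)-h(y)|\le K|x-y|$ for all $x,y$. Choose a step $a>0$ and an integer $B\ge2$. Draw independent $\mathcal N(0,I)$ vectors $W_1,\dots,W_B$, independently of $X$, and compute

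$$\Delta_b:=[h(X+aW_b)-h(X)]/a,\qquad 1\le b\le B.$$

Put

$$\widehat D_1:=\frac1{nB}\sum_b\langle W_b,\Delta_b\rangle,\qquad
\widehat D_2:=\frac1{nB(B-1)}\sum_{b\ne c}\langle W_b,\Delta_c\rangle\langle W_c,\Delta_b\rangle .$$

Our estimators of the loss and of the error variance are

$$\widehat R:=\mathrm{ave}[(X-h(X))^2]+2\widehat D_1-1, \tag{2.1}$$

$$\widehat S:=4\,\mathrm{ave}[(X-h(X))^2]+4\widehat D_2-2,\qquad \widehat\tau:=\max(\widehat S,0)^{1/2}. \tag{2.2}$$

They require $B+1$ evaluations of $h$. Neither derivatives nor the value of $K$ are used.

Let $\bar h(x):=\mathbb E\,h(x+aW_1)$. The quantity estimated by $\widehat\tau^2$ is

$$\tau^2=\tau_a^2(h,\xi):=n^{-1}\,\mathbb E\Big(|2\bar h(X)-X-\xi|^2+\mathrm{tr}\big[(2\nabla\bar h(X)-I)^2\big]\Big). \tag{2.3}$$

It is nonnegative by (5.3) below. When $h(x)=fx$ with $f$ fixed, it equals $2\,\mathrm{ave}[(2f-1)^2]+4\,\mathrm{ave}[\xi^2(1-f)^2]$, the variance found by Beran and Dümbgen. All error bounds are expressed through

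$$\epsilon=\epsilon_n:=\frac1{a\sqrt n}+a^2\sqrt n+\frac1{\sqrt B}. \tag{2.4}$$

Thus $\epsilon\to0$ means that (1.2) holds and that $B\to\infty$, however slowly. The choice $a=n^{-1/3}$, $B\ge n^{1/3}$ gives $\epsilon\le3n^{-1/6}$.

REMARK A. The point estimator (2.1) is not new. It is the Monte Carlo risk estimator of Ramani, Blu and Unser (2008), with close relatives in Breiman (1992), Ye (1998) and Oliveira, Lei and Tibshirani (2021). Formula (2.2) is a difference-quotient version of the variance estimator of Bellec and Zhang (2021), which extends an identity of Stein (1981). Our contribution is the distribution theory and the role of the step in it.

REMARK B. Normal limits for the error of a loss estimator are known for particular procedures. Besides Beran and Dümbgen (1998), see Beran (1996) for nested model selection and Genovese and Wasserman (2005) for wavelet shrinkage. The closest general results are due to Bellec and Zhang (2021, 2023). The first paper obtains exact limiting coverage when $\rho$ and $n^{-1}\mathbb E\,\mathrm{tr}[(\nabla h)^2]$ tend to zero, so that $|Z|^2-n$ dominates the error. The second proves normality of Stein's identity error for vector fields that are nearly constant or nearly linear. Theorem 2.1 needs no such approximation.

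REMARK C. Baraud (2004), Cai and Low (2006) and Robins and van der Vaart (2006) construct honest adaptive confidence balls. They choose the center as part of the construction or compute it from part of the sample. Here the center is prescribed and uses all of the data.

Throughout, $C$ is a universal constant whose value may change, and subscripts indicate what else a constant depends on.

**THEOREM 2.1** *Let $0<\gamma<1$. For all $n,a,B$, all $h\in\mathcal H_K$ and all $\xi\in\mathbf R^n$ with $\tau>0$,*

$$\sup_{x\in\mathbf R}\Big|\mathbb P\big\{n^{1/2}(L-\widehat R)\le x\widehat\tau\big\}-\Phi(x)\Big|\ \le\ C_\gamma\big[(1+K/\tau)^2\epsilon\big]^\gamma .$$

The next result bounds $\tau$ from both sides. Let $d:=\mathbb E\,\mathrm{ave}[Zh(X)]$, so that $nd$ is the number of degrees of freedom of $h$. Let $\tau_0^2:=n\,\mathbb E(L-\widehat R_0)^2$.

**THEOREM 2.2** *If $h\in\mathcal H_K$ and $\epsilon\le1$, then*

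$$\tau\ \ge\ \sqrt2\,|2d-1|-CK\epsilon\qquad\text{and}\qquad \tau^2\ \le\ \tau_0^2+C(K+\tau_0)^2\epsilon .$$

Hence $\tau$ can degenerate only if the estimator has $n/2+o(n)$ degrees of freedom. Since $|d|\le\rho^{1/2}$, this is excluded whenever $\limsup\rho<1/4$. The second inequality says that normality is obtained without any first-order increase in variance over Stein's estimator.

Here are some estimators to which these theorems apply.

EXAMPLE 1 (Modulation over any convex class). Let $\mathcal F\subset[0,1]^n$ be nonempty, closed and convex. For a noise level $s>0$ put $h_{\mathcal F}(x,s):=\widehat fx$, where $\widehat f$ minimizes

$$\widehat R_C(f):=\mathrm{ave}[f^2s^2+(1-f)^2(x^2-s^2)]$$

over $\mathcal F$. Although $\widehat f$ may react violently to the data, the product $\widehat fx$ does not.

**THEOREM 2.3** *The vector $h_{\mathcal F}(x,s)$ does not depend on the choice of minimizer. The map $x\mapsto x-h_{\mathcal F}(x,s)$ is 1-Lipschitz, so that $h_{\mathcal F}(\cdot,s)\in\mathcal H_2$. If $\mathcal F$ contains the constant 1, then also*

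$$|h_{\mathcal F}(x,s')-h_{\mathcal F}(x,s)|\ \le\ n^{1/2}\,|s'^2-s^2|/s .$$

This covers the tree-ordered modulators that Beran and Dümbgen had to leave aside in their Example 4. It also covers the range between their condition for confidence sets, a bounded entropy integral, and their condition for efficient estimation, an entropy integral of order $o(n^{1/2})$.

In that range their radius really has to be changed. Let $\mathcal F$ consist of the modulators that are constant on each of $N$ blocks, and let $\widehat c_1,\dots,\widehat c_N$ be the fitted constants. Differentiation gives

$$\widehat R_0-\widehat R_C(\widehat f)=4n^{-1}\sum_j(1-\widehat c_j)1\{\widehat c_j>0\}.$$

At $\xi=0$ this is of order $N/n$, while $L-\widehat R_0=O_p(n^{-1/2})$. A ball with squared radius $\widehat R_C(\widehat f)+O_p(n^{-1/2})$ therefore has coverage tending to zero once $N/\sqrt n\to\infty$.

EXAMPLE 2 (Convex penalized least squares). Let $h(x)=D\widehat\theta$, where $\widehat\theta$ minimizes $|x-D\theta|^2+\mathrm{pen}(\theta)$. For every matrix $D$ and every convex penalty for which minimizers exist, $h\in\mathcal H_1$ (Moreau 1965). This includes the Lasso and its group and sorted versions, total variation denoising, nuclear norm penalization, and isotonic or convex regression. No sparsity or design condition is involved.

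EXAMPLE 3 (Bayes estimators). The Jacobian of a posterior mean is the posterior covariance matrix. For a log-concave prior this is at most $I$ (Brascamp and Lieb 1976), so $h\in\mathcal H_1$.

EXAMPLE 4 (Spectral and composite estimators). Applying an odd $K$-Lipschitz function to the singular values of a data matrix defines a member of $\mathcal H_K$ (Andersson, Carlsson and Perfekt 2016). Compositions of Lipschitz maps are Lipschitz. This admits a fixed number of iterations of a nonconvex algorithm with Lipschitz updates, and neural networks whose layers have a bounded product of Lipschitz constants.

Because $h$ is evaluated at only a few typical points, its behavior on rare data does not matter.

**COROLLARY 2.4** *Let $h$ be measurable and $K$-Lipschitz on a Borel set $\Omega$, which may depend on $\xi$. Compute $\tau$ from any $K$-Lipschitz extension of $h|_\Omega$. Then Theorem 2.1 holds with $CB\,\mathbb P\{X\notin\Omega\}^{1/2}$ added to the bound.*

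For instance, hard thresholding of singular values at level $\lambda$ is covered if, with probability tending to one, none of them lies in $[\lambda,2\lambda]$, and $B$ grows slowly enough. Hard thresholding with many coefficients near the threshold is not covered. We also do not claim that the rate in Theorem 2.1 is optimal.

## 3 Confidence sets

In this section $K$ and the intended coverage probability $\alpha\in\,]0,1[$ are fixed, and $\epsilon_n\to0$. Given a margin $\omega=\omega_n\ge0$ that tends to zero, define

$$\widehat C:=\big\{\theta\in\mathbf R^n:\mathrm{ave}[(h(X)-\theta)^2]\le\widehat r^2\big\},\qquad
\widehat r^2:=\widehat R+n^{-1/2}\big(\widehat\tau\,\Phi^{-1}(\alpha)+\omega\big). \tag{3.1}$$

The set is empty if $\widehat r^2<0$. The margin only guards against degenerate $\tau$. Following Beran and Dümbgen, we judge $\widehat C$ by the loss $L(\widehat C,\xi):=\sup_{\theta\in\widehat C}\mathrm{ave}[(\theta-\xi)^2]$, with $\sup\emptyset:=0$.

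**THEOREM 3.1** *For every $\tau_*>0$,*

$$\lim_{n\to\infty}\ \sup_{h\in\mathcal H_K,\ \xi:\ \tau\ge\tau_*}\big|\mathbb P\{\xi\in\widehat C\}-\alpha\big|=0 .$$

*If $\omega=\epsilon^{1/4}$, then without any condition on $\tau$,*

$$\liminf_{n\to\infty}\ \inf_{h\in\mathcal H_K,\ \xi\in\mathbf R^n}\mathbb P\{\xi\in\widehat C\}\ \ge\ \alpha .$$

*For every $c>0$, uniformly over $h\in\mathcal H_K$ and $\xi$ with $\rho\le c$,*

$$\widehat r^2=\rho+O_p(n^{-1/2})\qquad\text{and}\qquad L(\widehat C,\xi)=4\rho+O_p(n^{-1/2}).$$

Thus every risk bound for a Lipschitz estimator transfers to an honest confidence ball, with its constant. By the lower bound of Li (1989), a term of order $n^{-1/2}$ in the squared radius cannot be avoided.

In practice a tuning parameter is often chosen from a grid by some discontinuous rule. This is handled by making the balls simultaneous. For the losses of projection estimators, simultaneous inference was developed by Rohde and Dümbgen (2013).

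For two estimators $h,h'$ with difference quotients $\Delta_b,\Delta_b'$ computed from the same $W_b$, put

$$\widehat D_2(h,h'):=\frac1{nB(B-1)}\sum_{b\ne c}\langle W_b,\Delta_c\rangle\langle W_c,\Delta'_b\rangle,$$

$$\widehat S(h,h'):=4\,\mathrm{ave}[(X-h(X))(X-h'(X))]+4\widehat D_2(h,h')-2 .$$

Given $h_1,\dots,h_M$, let $\widehat\Sigma$ be a correlation matrix closest in maximum norm to the matrix with entries $\widehat S(h_j,h_l)/(\widehat\tau_j\widehat\tau_l)$. Take $\widehat\Sigma:=I$ if some $\widehat\tau_j$ vanishes. Write $H_\Sigma$ for the distribution function of the largest component of a $\mathcal N(0,\Sigma)$ vector. Let $\widehat C_j$ be the ball (3.1) for $h_j$, with $\omega=0$ and with $H_{\widehat\Sigma}^{-1}(\alpha)$ in place of $\Phi^{-1}(\alpha)$.

**THEOREM 3.2** *Fix $\nu,\tau_*>0$. Then*

$$\mathbb P\{\xi\in\widehat C_j\ \text{for all } j\le M\}\ \to\ \alpha,$$

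*uniformly over $M\le\epsilon^{-\nu}$, $h_1,\dots,h_M\in\mathcal H_K$ and $\xi$ such that $\min_j\tau_j\ge\tau_*$.*

With $a=n^{-1/3}$ and $B\ge n^{1/3}$, the number $M$ may be any fixed power of $n$. The ball $\widehat C_{\widehat j}$ then has asymptotic coverage at least $\alpha$, whatever rule produces $\widehat j$.

Finally let $X\sim\mathcal N(\xi,\sigma^2I)$ with $\sigma>0$ fixed and unknown. As in Condition (3.2) of Beran and Dümbgen, assume an estimator $\widehat\sigma$ that is independent of $(X,W_1,\dots,W_B)$, whose law does not depend on $\xi$, and for which

$$n^{1/2}(\widehat\sigma^2/\sigma^2-1)\ \to_{\mathcal L}\ \mathcal N(0,\beta^2) \tag{3.2}$$

with $\beta$ known. The estimator is now $h(X,\widehat\sigma)$. We require

$$h(\cdot,s)\in\mathcal H_K\quad\text{and}\quad|h(x,s)-h(x,\sigma)|\le Kn^{1/2}|s^2-\sigma^2|/\sigma\qquad\text{for all }x\text{ and }s>0. \tag{3.3}$$

By Theorem 2.3, this holds with $K=2$ for every closed convex class of modulators containing 1. Compute $\widehat D_1,\widehat D_2$ from $h=h(\cdot,\widehat\sigma)$, and replace (2.1) and (2.2) by

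$$\widehat R:=\mathrm{ave}[(X-h(X))^2]+\widehat\sigma^2(2\widehat D_1-1),$$

$$\widehat S:=4\widehat\sigma^2\,\mathrm{ave}[(X-h(X))^2]+\widehat\sigma^4\big[4\widehat D_2-2+\beta^2(2\widehat D_1-1)^2\big].$$

**THEOREM 3.3** *Assume (3.2) and fix $\tau_*>0$. Let $\tau$ be given by (2.3) for the estimator $x\mapsto h(\sigma x,\sigma)/\sigma$, the signal $\xi/\sigma$ and the step $a/\sigma$. Then $\mathbb P\{\xi\in\widehat C\}\to\alpha$, uniformly over all $h$ satisfying (3.3) and all $\xi$ with $\tau\ge\tau_*$.*

## 4 Choice of the step

We return to unit variance and now allow $a=0$, meaning that

$$\widehat D_1=n^{-1}\mathrm{tr}\,\nabla h(X),\qquad \widehat D_2=n^{-1}\mathrm{tr}[(\nabla h(X))^2].$$

In that case (3.1) is Stein's original proposal, studentized by the unbiased variance estimator.

**THEOREM 4.1** *Let $B_n\to\infty$ and $\omega_n\to0$. Suppose that the steps $a_n\ge0$ violate (1.2). Then there are convex penalized least squares estimators $h_n\in\mathcal H_1$ such that, at $\xi=0$,*

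$$\liminf_{n\to\infty}\mathbb P\{\xi\in\widehat C\}<\alpha .$$

*More precisely, the following holds along any subsequence.*

*(i) If $a\sqrt n\to b<\infty$, the limiting coverage can be made arbitrarily close to $\alpha^2$.*

*(ii) If $a^2\sqrt n\to b\in\,]0,\infty]$, the limiting coverage can be made equal to $\Phi(\Phi^{-1}(\alpha)-b/\sqrt2)$.*

Together with Theorem 3.1, this shows that (1.2) is necessary and sufficient for the construction to be valid throughout $\mathcal H_K$.

The two failures have different causes. A large step measures the degrees of freedom at the wrong noise level. A small step resolves oscillations of wavelength $n^{-1/2}$, and a Lipschitz estimator can switch these on and off according to the value of $|X|$. The variance of the error then depends on the error itself. At longer wavelengths the Lipschitz condition prevents such switching. This is expressed by the dimension-free inequality (5.6), on which the proof of Theorem 2.1 rests.

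## 5 Proofs

### 5.1 Auxiliary results

Let $Z,W$ be independent $\mathcal N(0,I)$ vectors. Functions are evaluated at $Z$ unless another argument is shown. We write $\|Y\|_p:=(\mathbb E|Y|^p)^{1/p}$, where $2\le p<\infty$. Call a map on $\mathbf R^n$ *regular* if it is locally Lipschitz and its derivative grows at most polynomially. For a regular vector field $w$ put

$$\delta w(z):=\langle z,w(z)\rangle-\mathrm{tr}\,\nabla w(z).$$

The first theorem collects standard facts. For (5.1) and (5.2) see Pisier (1986, Theorem 2.2 and its proof). For the identities (5.3) and Meyer's inequality (5.4) see Nualart (2006, Sections 1.3 and 1.5).

**THEOREM 5.1** *For regular real-valued $f$, regular vector fields $w,w'$ and $\vartheta\in\mathbf R$,*

$$\|f-\mathbb Ef\|_p\le C_p\|\nabla f\|_p, \tag{5.1}$$

$$\|f(Z\cos\vartheta+W\sin\vartheta)-f(Z)\|_p\le C_p|\vartheta|\,\|\nabla f\|_p, \tag{5.2}$$

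$$\mathbb E(f\,\delta w)=\mathbb E\langle\nabla f,w\rangle,\qquad
\mathbb E(\delta w\,\delta w')=\mathbb E\langle w,w'\rangle+\mathbb E\,\mathrm{tr}(\nabla w\nabla w'), \tag{5.3}$$

$$\|\delta w\|_p\le C_p(\|w\|_p+\|\nabla w\|_p). \tag{5.4}$$

*The constants do not depend on $n$.* □

The use of Gaussian integration by parts within Stein's method follows Chatterjee (2009) and Nourdin and Peccati (2012), where part (a) of the next theorem can be found. Part (b) is due to Chernozhukov, Chetverikov, Kato and Koike (2022). Part (c) is Nazarov's inequality (Chernozhukov, Chetverikov and Kato 2017).

**THEOREM 5.2** *Let $T\in\mathbf R^M$ be centered and square integrable. Let $\Lambda$ be an integrable random matrix such that $\mathbb E[T_jf(T)]=\sum_l\mathbb E[\Lambda_{jl}\partial_lf(T)]$ for all $j$ and all bounded $C^1$ functions $f$ with bounded gradient. Let $\Sigma$ be a correlation matrix.*

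*(a) If $M=1$, then $\sup_x|\mathbb P\{T\le x\}-\Phi(x)|\le2\,\mathbb E|\Lambda-1|$.*

*(b) In general, $\sup_x|\mathbb P\{\max_jT_j\le x\}-H_\Sigma(x)|\le C\log(2M)\,\big(\mathbb E\max_{j,l}|\Lambda_{jl}-\Sigma_{jl}|\big)^{1/2}$.*

*(c) $H_\Sigma$ has Lipschitz constant at most $C\sqrt{\log(2M)}$.* □

### 5.2 Proofs for Section 2

Given $h\in\mathcal H_K$ and $\xi$, define

$$u(z):=2h(\xi+z)-2\xi-z,\qquad v(z):=\mathbb E\,u(z+aW),\qquad A:=\nabla v,\qquad F:=\delta v .$$

Both $u$ and $v$ are $k$-Lipschitz with $k:=3K$, and $v$ is smooth. Thus $A$ has operator norm at most $k$, and $|A|\le k\sqrt n$. Moreover $|u-v|\le ka\sqrt n$. With $J:=\nabla\bar h(X)$ we have $A=2J-I$, and (5.3) gives $\mathbb EF^2=n\tau^2$. Expanding the loss yields

$$n(L-\widehat R)=F+\langle Z,u-v\rangle-2(n\widehat D_1-\mathrm{tr}\,J). \tag{5.5}$$

By (5.3), $\mathbb Ev=\mathbb E(ZF)$, whence $|\mathbb Ev|\le\sqrt n\,\tau$. Since $|v(Z)-\mathbb Ev|\le k(|Z|+\sqrt n)$, it follows that

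$$\|v\|_p\le C_p\sqrt n\,(\tau+K).$$

Primed symbols refer to a second estimator $h'\in\mathcal H_K$, and $m:=K+\max(\tau,\tau')$. Note that $a$ is the product of the first two terms of (2.4), so $a\le\epsilon^2/4$.

**LEMMA 5.3** *For all $z,y\in\mathbf R^n$, the directional derivative of $A$ satisfies*

$$|\partial_yA(z)|\le k|y|/a . \tag{5.6}$$

*Furthermore, $\|\langle Z,u-v\rangle\|_p\le C_pK(a\sqrt n+a^2n)$.*

**Proof.** Let $Y$ be a bounded measurable vector field. Differentiating the Gaussian kernel gives

$$\nabla\,\mathbb E\,Y(z+aW)=a^{-1}\,\mathbb E[Y(z+aW)W^\top].$$

The components of $W$ are orthonormal in $L^2$. Bessel's inequality, applied to each row, therefore shows that

$$|\nabla\,\mathbb E\,Y(z+aW)|\le a^{-1}\sup|Y| . \tag{5.7}$$

Taking $Y=\partial_yu$, which is bounded by $k|y|$, proves (5.6).

For the second claim we may assume $u(0)=0$, because constants cancel in $u-v$. Let $q(z):=\langle z,u(z)\rangle$. Then $|\nabla q(z)|\le2k|z|$, and $|q(sz)-q(z)|\le k(s^2-1)|z|^2$ for $s\ge1$. Integration by parts gives

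$$\mathbb E\,q(z+aW)=\langle z,v(z)\rangle+a^2\,\mathrm{tr}\,A(z). \tag{5.8}$$

By Jensen's inequality,

$$\|\langle Z,u-v\rangle\|_p\le\|q(Z+aW)-q(Z)\|_p+ka^2n .$$

Write $Z+aW=(1+a^2)^{1/2}Z^*$, where $Z^*:=Z\cos\vartheta+W\sin\vartheta$ and $\vartheta:=\arctan a\le a$. Then $|q(Z+aW)-q(Z^*)|\le ka^2|Z^*|^2$. By (5.2), $\|q(Z^*)-q(Z)\|_p\le C_pka\sqrt n$. □

**LEMMA 5.4** *Let $a\le1$, and put*

$$\Gamma:=\langle v',\nabla F\rangle,\qquad Q:=\langle v-Z,v'-Z\rangle+\mathrm{tr}[(A+I)(A'+I)]-2n .$$

*Both variables have mean $\mathbb E(FF')$, and*

$$\|\Gamma-\mathbb E\Gamma\|_p+\|Q-\mathbb EQ\|_p\le C_pKm\sqrt n/a .$$

**Proof.** The means follow from (5.3), which in particular gives $\mathbb E\langle v,Z\rangle=\mathbb E\,\mathrm{tr}\,A$. Direct differentiation shows that

$$\nabla F=v+A^\top z-\nabla\,\mathrm{tr}\,A,\qquad \nabla(Av')=AA'+\partial_{v'}A .$$

The second formula uses the symmetry of second derivatives, and $\partial_{v'}A$ means $\partial_yA(z)$ at $y=v'(z)$. Taking the trace of the second formula and inserting it in the first, we get

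$$\Gamma=\langle v,v'\rangle+\mathrm{tr}(AA')+\delta(Av').$$

The Lipschitz bounds and (5.6) imply

$$|\nabla\langle v,v'\rangle|\le k(|v|+|v'|),\qquad|\nabla\,\mathrm{tr}(AA')|\le2k^2\sqrt n/a,$$

$$|Av'|\le k|v'|,\qquad|\nabla(Av')|\le k^2\sqrt n+k|v'|/a .$$

Each right-hand side has $L^p$ norm at most $C_pKm\sqrt n/a$. Apply (5.1) to the first two terms of $\Gamma$, and (5.4) to the third, which has mean zero. Similarly,

$$|\nabla Q|\le(k+1)(|v|+|v'|+2|Z|)+2k(k+1)\sqrt n/a,$$

and (5.1) gives the bound for $Q$. □

**LEMMA 5.5** *For every $a>0$,*

$$\|n\widehat D_1-\mathrm{tr}\,J\|_p\le C_pK\sqrt{n/B},\qquad\|n\widehat D_2(h,h')-\mathrm{tr}(JJ')\|_p\le C_pK^2n/\sqrt B .$$

**Proof.** Condition on $X$. Since $\mathbb E(\Delta_bW_b^\top)=J$, both differences are centered.

As a function of $W_b$, the variable $\langle W_b,\Delta_b\rangle$ has gradient of norm at most $2K|W_b|$. By (5.1) its centered $L^p$ norm is at most $C_pK\sqrt n$. The first bound follows from the Marcinkiewicz–Zygmund inequality.

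For $b\ne c$, the conditional law of $\langle W_b,\Delta_c\rangle$ given $W_c$ is $\mathcal N(0,|\Delta_c|^2)$, and $|\Delta_c|\le K|W_c|$. By the Cauchy–Schwarz inequality, each summand of $\widehat D_2(h,h')$ has $L^p$ norm at most $C_pK^2n$. The U-statistic $n\widehat D_2(h,h')$ is an average, over permutations of the indices, of means of $\lfloor B/2\rfloor$ independent summands. The Marcinkiewicz–Zygmund inequality applies to each of these means. □

**Proof of Theorem 2.1.** We may assume $\epsilon\le1$. Then (5.5) and Lemmas 5.3 and 5.5 give

$$\|n^{1/2}(L-\widehat R)-n^{-1/2}F\|_p\le C_pK\epsilon . \tag{5.9}$$

Since $u-Z=2(h(X)-X)$ and $A+I=2J$,

$$n\widehat S(h,h')-Q=\langle u-Z,u'-Z\rangle-\langle v-Z,v'-Z\rangle+4[n\widehat D_2(h,h')-\mathrm{tr}(JJ')].$$

Both $|u-v|$ and $|u'-v'|$ are at most $ka\sqrt n$, so the difference of the inner products has $L^p$ norm at most $C_pKman$. Lemmas 5.4 and 5.5 now yield

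$$\|\widehat S(h,h')-n^{-1}\mathbb E(FF')\|_p+\|n^{-1}\Gamma-n^{-1}\mathbb E(FF')\|_p\le C_pKm\epsilon . \tag{5.10}$$

Take $h'=h$, $T:=F/(\sqrt n\,\tau)$ and $\eta:=(1+K/\tau)^2\epsilon$. We may assume $\eta^\gamma\le1/2$. By (5.3), Theorem 5.2(a) applies with $\Lambda=\Gamma/(n\tau^2)$. Together with (5.10) it gives

$$\sup_x|\mathbb P\{T\le x\}-\Phi(x)|\le C\eta .$$

By (5.9) and (5.10), the variables $n^{1/2}(L-\widehat R)/\tau-T$ and $\widehat\tau/\tau-1$ have $L^p$ norm at most $C_p\eta$. Choose $p\ge\max\{2,\gamma/(1-\gamma)\}$. By Markov's inequality, both are at most $\eta^\gamma$ in absolute value outside an event of probability $C_\gamma\eta^\gamma$.

Outside that event, $\{n^{1/2}(L-\widehat R)\le x\widehat\tau\}$ lies between the two events $\{T\le x\pm(1+|x|)\eta^\gamma\}$. Finally, $|\Phi(x\pm(1+|x|)\eta^\gamma)-\Phi(x)|\le C\eta^\gamma$ for all $x$. □

**Proof of Theorem 2.2.** By (5.3), $\mathbb E[F(|Z|^2-n)]=2\,\mathbb E\langle Z,v\rangle$. The Cauchy–Schwarz inequality gives $\tau\ge\sqrt2\,|\mathbb E\langle Z,v\rangle|/n$. The lower bound follows from $\mathbb E\langle Z,u\rangle=n(2d-1)$ and $|u-v|\le ka\sqrt n$.

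For the upper bound note that $\delta u=n(L-\widehat R_0)$. By (5.8),

$$\mathbb E\,(\delta u)(z+aW)=F(z)+a^2\,\mathrm{tr}\,A(z).$$

Let $\ell$ be the density of $\mathcal N(0,(1+a^2)I)$ with respect to $\mathcal N(0,I)$. Since $a\le1/4$ and $a^4n\le\epsilon^2\le1$,

$$\|\ell-1\|_2^2=(1-a^4)^{-n/2}-1\le C\epsilon^2 . \tag{5.11}$$

The inequalities of Jensen and Cauchy–Schwarz give

$$\sqrt n\,\tau\le\big(\mathbb E[(\delta u)^2\ell]\big)^{1/2}+ka^2n\le\big(n\tau_0^2+C\epsilon\|\delta u\|_4^2\big)^{1/2}+k\epsilon\sqrt n .$$

As for $v$, we have $|\mathbb Eu|\le\sqrt n\,\tau_0$. Hence (5.4) yields $\|\delta u\|_4\le C\sqrt n(\tau_0+K)$, and the claim follows by squaring. □

**Proof of Theorem 2.3.** In terms of $g=1-f$, the criterion is $\mathrm{ave}[g^2x^2+s^2(1-2g)]$. Since $1-\mathcal F$ is convex, a minimizer $g$ satisfies

$$\sum_ig_i(g_i'-g_i)x_i^2\ \ge\ s^2\sum_i(g_i'-g_i)\qquad\text{for all }g'\in1-\mathcal F. \tag{5.12}$$

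Let $g'$ be a minimizer for $(x',s)$. Add (5.12) to the same inequality with $(g,x)$ and $(g',x')$ interchanged. The right-hand sides cancel, leaving

$$\sum_i(g_i^2x_i^2+g_i'^2x_i'^2)\le\sum_ig_ig_i'(x_i^2+x_i'^2).$$

Subtracting $2\sum_ig_ig_i'x_ix_i'$ from both sides gives

$$|gx-g'x'|^2\le\sum_ig_ig_i'(x_i-x_i')^2\le|x-x'|^2 .$$

This is the Lipschitz property. The case $x'=x$ gives uniqueness.

Now let $g'$ be a minimizer for $(x,s')$, and put $r:=gx$, $r':=g'x$. The two versions of (5.12) read

$$\langle r,r'-r\rangle/s^2\ \ge\ \sum_i(g_i'-g_i)\ \ge\ \langle r',r'-r\rangle/s'^2 .$$

Hence $|r'-r|^2\le(s'^2/s^2-1)\langle r,r'-r\rangle$, so that $|r'-r|\le|s'^2/s^2-1|\,|r|$. If $1\in\mathcal F$, then (5.12) with $0$ in place of $g'$ shows that $|r|^2\le ns^2$. □

**Proof of Corollary 2.4.** A $K$-Lipschitz extension exists by Kirszbraun (1934). We may assume $\epsilon\le1$. By (5.11) and the Cauchy–Schwarz inequality,

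$$\mathbb P\{X+aW_b\notin\Omega\}\le C\,\mathbb P\{X\notin\Omega\}^{1/2}.$$

If all $B+1$ evaluation points lie in $\Omega$, then $h$ and its extension give the same values of $L$, $\widehat R$ and $\widehat\tau$. □

### 5.3 Proofs for Section 3

To prove the uniform statements it suffices to consider arbitrary sequences of estimators and signals satisfying the hypotheses.

**Proof of Theorem 3.1.** The coverage event is

$$\{n^{1/2}(L-\widehat R)\le\widehat\tau\,\Phi^{-1}(\alpha)+\omega\}.$$

If $\tau\ge\tau_*$, then $\omega/\widehat\tau\to_p0$ by (5.10), and Theorem 2.1 gives the first claim.

Let $\omega=\epsilon^{1/4}$. If $\tau\ge\epsilon^{1/3}$, the bound of Theorem 2.1 is $O(\epsilon^{\gamma/3})$, and the margin only enlarges the ball. If $\tau<\epsilon^{1/3}$, then (5.9) and (5.10) show that $n^{1/2}(L-\widehat R)$ and $\widehat\tau$ are $O_p(\epsilon^{1/3})=o_p(\omega)$. In that case coverage tends to one.

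Let $\rho\le c$. Then $\|u\|_2\le\sqrt n(2\sqrt c+1)$, so $\tau=O(1)$. By (5.9) and (5.10), $\widehat r^2=L+O_p(n^{-1/2})$. Since $|\nabla L|\le2K(L/n)^{1/2}$, inequality (5.1) gives $L=\rho+O_p(n^{-1/2})$. If $\widehat C$ is nonempty, then $L(\widehat C,\xi)=(L^{1/2}+\widehat r)^2$ lies between $4L$ and $4\widehat r^2$. If it is empty, then $\rho\le|\widehat r^2-\rho|$. In both cases the last claim follows. □

**Proof of Theorem 3.2.** Put $T_j:=F_j/(\sqrt n\,\tau_j)$ and $\widehat T_j:=n^{1/2}(L_j-\widehat R_j)/\widehat\tau_j$. Let $\Sigma$ be the covariance matrix of $T$. By (5.3), Theorem 5.2 applies with

$$\Lambda_{jl}=\langle v_j,\nabla F_l\rangle/(n\tau_j\tau_l).$$

Fix $p\ge\max(2,8\nu)$. The maximum of at most $M^2$ absolute values, each with $L^p$ norm at most $b$, has mean at most $M^{2/p}b\le\epsilon^{-1/4}b$.

By (5.4), $\|T_j\|_p=O(1)$. The ratios $[K+\max(\tau_j,\tau_l)]/(\tau_j\tau_l)$ are bounded. So (5.9) and (5.10) imply that $\max_j|T_j|=O_p(\epsilon^{-1/4})$, that $\max_j|\widehat\tau_j/\tau_j-1|=O_p(\epsilon^{3/4})$, and that

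$$\mathbb E\max_{j,l}|\Lambda_{jl}-\Sigma_{jl}|=O(\epsilon^{3/4}),\qquad
\max_{j,l}|\widehat\Sigma_{jl}-\Sigma_{jl}|=O_p(\epsilon^{3/4}),\qquad
\max_j|\widehat T_j-T_j|=O_p(\epsilon^{1/2}).$$

Here we used that passing to a closest correlation matrix at most doubles the distance to $\Sigma$.

Since $\log(2M)=O(\log(1/\epsilon))$, parts (b) and (c) of Theorem 5.2 show that $H_\Sigma(\max_j\widehat T_j)$ converges in law to the uniform distribution on $[0,1]$. Part (b), applied to a Gaussian vector with $\Lambda$ equal to its covariance matrix, gives $\sup_x|H_{\widehat\Sigma}(x)-H_\Sigma(x)|\to_p0$. Hence

$$\mathbb P\{H_{\widehat\Sigma}(\max_j\widehat T_j)\le\alpha\}\to\alpha .$$

When all $\widehat\tau_j$ are positive, this event is the simultaneous coverage event. □

**Proof of Theorem 3.3.** Rescaling leaves $\widehat D_1$ and $\widehat D_2$ unchanged, so let $\sigma=1$. Put $V:=n^{1/2}(\widehat\sigma^2-1)$. Since $V$ is tight, we may condition on $\widehat\sigma=s$ with $|V|\le b$ for a fixed $b$. The estimates below are uniform in such $s$. Subscripts $s$ and $1$ refer to $h(\cdot,s)$ and $h(\cdot,1)$.

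By (3.3), $|u_s-u_1|\le2Kb$. Thus $|v_s-v_1|\le2Kb$, and (5.7) gives

$$|A_s-A_1|\le2Kb/a=o(\sqrt n).$$

It follows that the variance (2.3) of $h(\cdot,s)$ is $\tau^2(1+o(1))$.

By (5.6), $|\nabla\,\mathrm{tr}\,A_1|\le k\sqrt n/a=o(n)$. So (5.1) and Lemma 5.5 yield

$$2\widehat D_1-1=e+o_p(1),\qquad e:=n^{-1}\mathbb E\,\mathrm{tr}\,A_1,\qquad|e|\le k .$$

Applying (5.9) and (5.10) conditionally, we obtain

$$n^{1/2}(L-\widehat R)=\tau T-eV+o_p(\tau),\qquad\widehat S=(\tau^2+\beta^2e^2)(1+o_p(1)),$$

where the conditional law of $T$ tends to $\mathcal N(0,1)$. Therefore $(T,V)$ converges in law to $\mathcal N(0,1)\otimes\mathcal N(0,\beta^2)$, and $n^{1/2}(L-\widehat R)/\widehat\tau$ is asymptotically standard normal. □

### 5.4 Proofs for Section 4

If (1.2) fails, then (i) or (ii) applies along some subsequence. Throughout, $\xi=0$, $Y:=Z+aW$, $U_1:=(|Z|^2-n)/\sqrt{2n}$ and $z_\alpha:=\Phi^{-1}(\alpha)$. By Lemma 5.5, or by definition if $a=0$,

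$$\widehat D_1=n^{-1}\mathrm{tr}\,J+o_p(n^{-1/2}),\qquad\widehat D_2=n^{-1}\mathrm{tr}(J^2)+o_p(1),\qquad J=\mathbb E[\nabla h(Y)\mid Z]. \tag{5.13}$$

**Proof of Theorem 4.1(i).** Fix $z_*<z_\alpha$ and a smooth function $\psi\ge0$ that is positive exactly on $]z_*,z_\alpha[$. Put

$$\Psi(x):=\psi\big(\sqrt2(|x|-\sqrt n)\big).$$

For large $n$ this function is smooth. The quantities $\Psi$, $|\nabla\Psi|$ and $|\nabla^2\Psi|$ are bounded uniformly in $n$, and $\mathrm{tr}\,\nabla^2\Psi=O(\sqrt n)$. Let $\mathbf c(x)$ and $\mathbf s(x)$ be the vectors with components $\cos(\sqrt n\,x_i)$ and $\sin(\sqrt n\,x_i)$. For constants $\lambda>0$ and $0<\kappa\le1/2$ define

$$G:=-\lambda\Psi\,\mathrm{ave}(\mathbf c),\qquad h(x):=\tfrac12(1+\kappa)x+\nabla G(x).$$

Then

$$\nabla G=\lambda\big[n^{-1/2}\Psi\mathbf s-\mathrm{ave}(\mathbf c)\nabla\Psi\big],$$

$$\nabla^2G=\lambda\big[\Psi\,\mathrm{diag}(\mathbf c)+n^{-1/2}(\mathbf s\nabla\Psi^\top+\nabla\Psi\,\mathbf s^\top)-\mathrm{ave}(\mathbf c)\nabla^2\Psi\big]. \tag{5.14}$$

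Fix $\lambda$, depending only on $\psi$, so small that (5.14) has operator norm at most $1/4$. Then $h$ is a 1-Lipschitz gradient of a convex function. By Moreau (1965), it is a convex penalized least squares estimator with identity design.

Put $U_2:=-(2/n)^{1/2}\sum_i\mathbf c_i(Z)$. The means of $\mathbf c_i(Z)$, $\mathbf c_i(Y)$, $Z_i\mathbf s_i(Z)$ and $Z_i^2\mathbf c_i(Z)$ are exponentially small in $n$. By Lindeberg's theorem, $(U_1,U_2)$ converges in law to $\mathcal N(0,I_2)$. Also

$$\langle Z,\nabla G\rangle=O_p(1),\qquad|\nabla G|=O(1),\qquad\|\mathrm{ave}\,\mathbf c(Y)\|_2=O(n^{-1/2}).$$

Since $|Y|-|Z|\to_p0$, we have $\|\Psi(Y)-\Psi(Z)\|_2\to0$. Further, $\Psi(Z)=\psi(U_1)+o_p(1)$ and $\mathbb E[\mathbf c(Y)\mid Z]=e^{-na^2/2}\mathbf c(Z)$.

Evaluated at $Y$, the last two terms of (5.14) have bounded Frobenius norm, and their traces are bounded in $L^2$. In the first term, replacing $\Psi(Y)$ by $\Psi(Z)$ causes an error whose Frobenius norm and trace are $o(\sqrt n)$ in $L^1$. For the trace this follows from the Cauchy–Schwarz inequality. With $\lambda':=\lambda e^{-b^2/2}$ we conclude that

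$$J=\tfrac12(1+\kappa)I+\lambda'\psi(U_1)\,\mathrm{diag}(\mathbf c(Z))+E,\qquad|E|+|\mathrm{tr}\,E|=o_p(\sqrt n).$$

Insert this in (5.13), and use $n(L-\widehat R)=\langle Z,u\rangle-n(2\widehat D_1-1)$ with $u=\kappa Z+2\nabla G$. The result is

$$n^{1/2}(L-\widehat R)=\sqrt2\,[\kappa U_1+\lambda'\psi(U_1)U_2]+o_p(1),$$

$$\widehat S=(1-\kappa)^2+(1+\kappa)^2+2\lambda'^2\psi(U_1)^2-2+o_p(1)=2[\kappa^2+\lambda'^2\psi(U_1)^2]+o_p(1).$$

The coverage probability therefore converges to

$$\mathbb P\left\{\frac{\kappa N_1+\lambda'\psi(N_1)N_2}{[\kappa^2+\lambda'^2\psi(N_1)^2]^{1/2}}\le z_\alpha\right\},$$

where $N_1,N_2$ are independent standard normal variables. The ratio equals $N_1$ if $N_1\notin\,]z_*,z_\alpha[$. Otherwise it tends to $N_2$ as $\kappa\downarrow0$. So the probability tends to

$$\Phi(z_*)+(\alpha-\Phi(z_*))\alpha$$

as $\kappa\downarrow0$, and this approaches $\alpha^2$ as $z_*\to-\infty$. □

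**Proof of Theorem 4.1(ii).** Let $h$ be the projection onto the ball of radius $\sqrt n/3$ about the origin. With probability tending to one,

$$L=1/9,\qquad\mathrm{ave}[(X-h(X))^2]=(|Z|/\sqrt n-1/3)^2 .$$

Outside the ball, $\nabla h(y)=\sqrt n\,(3|y|)^{-1}(I-yy^\top/|y|^2)$. Hence, almost everywhere,

$$n^{-1}\mathrm{tr}\,\nabla h(y)=\min\{1,\sqrt n/(3|y|)\}+O(1/n).$$

The minimum is a Lipschitz function both of $\log|y|$ and of $|y|/\sqrt n$.

Let $b=\infty$. In $L^1$ we have $\log(|Y|/\sqrt n)=\frac12\log(1+a^2)+O(n^{-1/2})$. By (5.13),

$$L-\widehat R=\tfrac23\big[1-(1+a^2)^{-1/2}\big]+O_p(n^{-1/2}).$$

Thus $n^{1/2}(L-\widehat R)\to_p\infty$ while $\widehat\tau=O_p(1)$, and coverage tends to zero.

Let $b<\infty$. Then $|Y|-|Z|\to b/2$ in $L^1$, and $|Z|-\sqrt n=U_1/\sqrt2+o_p(1)$. A first-order expansion in (5.13) gives

$$n^{1/2}(L-\widehat R)=(b-\sqrt2\,U_1)/3+o_p(1).$$

Moreover $|J-I/3|=o_p(\sqrt n)$, so $\widehat S\to_p16/9+4/9-2=2/9$. The pivot converges in law to $\mathcal N(b/\sqrt2,1)$, which gives the stated coverage. □
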